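# Realizability for Constraint LTL over the Integers when Each Player Compares Its Own Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** Formulas of constraint LTL (CLTL) compare the values that variables take at nearby positions of a sequence. In the realizability game, two players own the variables and choose their values round by round. Variables that may be compared across positions are called look-ahead variables. Over the integers with order, Bhaskar and Praveen showed that realizability is undecidable in general, and 2EXPTIME-complete for single-sided games, where only one player has look-ahead variables. We show that both players may have them, provided that no atomic constraint compares look-ahead variables of different players. We call such games *unmixed*. Over the integers and over the natural numbers, unmixed games are determined and their realizability problem is 2EXPTIME-complete, even with constants and congruences written in binary. Winning strategies can be computed. Undecidability returns if the formula may also require the two players to start from equal values.

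The same complexity holds for unmixed prompt-CLTL games in which the prompt operator occurs positively. The method also solves, in exponential time, games on deterministic register automata in which each player has private registers.

## 1 Introduction

Constraint LTL (CLTL) [3] replaces the propositions of LTL by comparisons between variables over an infinite domain. A comparison may span several positions. For example, $x<Xx$ says that $x$ is about to increase. The realizability problem asks whether a system can meet a specification whatever its environment does. As for propositional LTL [13], it is studied as a game in which each side chooses the values of its own variables.

Bhaskar and Praveen [1] distinguish two kinds of variables. *Look-ahead* variables can be compared across positions. *Future-blind* variables can only be compared with each other, at a single position. They prove that realizability over $(\mathbb Z,<,=)$ is undecidable. Their main theorem is that it is 2EXPTIME-complete for *single-sided* games, in which the environment has no look-ahead variable.

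This restriction excludes natural specifications. One discussed in [1] concerns a cloud service, where the environment controls the number $x$ of virtual machines and the system controls the amount $y$ of resources. The requirement $G(x<Xx\to y<Xy)$ is not single-sided. However, it never compares $x$ with $y$. We show that this is enough for decidability. Call a game *unmixed* if no atomic constraint compares look-ahead variables of different players. Every single-sided game is unmixed.

Unmixed games raise a new difficulty. A player who has chosen two integers can insert only finitely many others between them. Now both players face this limit, and each can try to exhaust the other. A winning strategy must therefore react to the sizes of the opponent's numbers, although the formula sees only their order. We show that a simple rule settles the competition: if both players would need infinitely much room, the one whose overfull interval was created first loses.

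**Contributions.** We prove the following over both $\mathbb Z$ and $\mathbb N$.

1. Unmixed CLTL games are determined and their realizability problem is 2EXPTIME-complete, even with constants and congruences in binary (Theorem 14).
2. In these games the winner has an explicit strategy, built from a finite transducer and an arithmetic rule. In one round its values grow by at most $2^{\mathrm{poly}(M)}$, where $M$ bounds the opponent's values and the polynomial depends on the formula. For every $\delta$, some unmixed game requires a gap of $2^{M^\delta}$ (Theorem 14 and Proposition 15).
3. Realizability is undecidable if we add mixed equalities at the first position only, or a single occurrence of a mixed equality under a temporal operator (Theorem 4).
4. Realizability is 2EXPTIME-complete for unmixed prompt-CLTL games with positive occurrences of the prompt operator (Theorem 18).

The first item is our main result. It rests on a theorem about games with automata as winning conditions. That theorem also gives EXPTIME procedures for games on deterministic register automata with private registers, and for simulation between two gap-order constraint systems (Corollaries 16 and 17).

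**Related works.** Besides [1], the closest work is that of Exibard, Filiot and Khalimov [5] on deterministic register automata over $(\mathbb N,\le)$. They prove undecidability when both players supply data. They prove determinacy and an EXPTIME bound when one player is confined to a finite alphabet. We follow their overall plan: solve an $\omega$-regular game, use finite memory to bound the number of insertions, and leave exponentially large gaps. In [5] the bound is a constant. Here it has to depend on the opponent's values. The new ingredients are a forest of intervals, the rule that blames its oldest bad branch, and a pumping argument that preserves this blame.

Frames, and the idea of forbidding infinite chains inside a bounded interval, are due to Demri and D'Souza [3]. Demri and Quaas [4] use such conditions on trees of finite degree, with constants in binary. There too, only one side chooses integers. Dauvier, Filiot and Reynier [2] allow mixed constraints over $(\mathbb N,<)$, but search only for transducers with a given number of registers. Our strategies are unrestricted. Rodríguez and Sánchez [14] treat rich theories without comparisons across positions, and we use their abstraction for future-blind variables. Winkler [17] gives decidable fragments on finite traces, including order constraints over a dense domain. In the countdown games of Kołodziejski and Klin [8], both players own decreasing counters, which are reset according to a fixed hierarchy. Our intervals behave like counters that can also be copied, and whose hierarchy develops during the play.

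## 2 Preliminaries

We write $[i,j]$ for $\{n\in\mathbb Z\mid i\le n\le j\}$. The domain $D$ is $\mathbb Z$ or $\mathbb N$. A finite set $V$ of variables is split into look-ahead variables $V^a$ and future-blind variables $V^b$. A *look-ahead term* is $X^ix$ with $x\in V^a$, written with $i$ copies of $X$. A *constraint* has one of the forms
$$t_1<t_2,\qquad t_1=t_2,\qquad t_1<c,\qquad t_1=c,\qquad t_1\equiv c\pmod \ell .$$
Here $t_1,t_2$ are both look-ahead terms or both future-blind variables, and $c\in\mathbb Z$ and $\ell\ge1$ are written in binary. CLTL formulas are built from constraints with $\neg,\vee,X$ and $U$, and we use the usual abbreviations. A formula is *over $(D,<,=)$* if it uses only the first two forms, as in [1]. Its *$X$-length* is the largest $i$ such that a term $X^ix$ occurs in it.

A *concrete model* is an infinite sequence of maps $V\to D$. At position $j$, the term $X^ix$ denotes the value of $x$ at position $j+i$. The connectives have their LTL meaning.

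Each variable is owned by `environment` (he) or `system` (she). In every round, `environment` gives values to his variables and then `system` gives values to hers. Both see the whole history. `System` wins if the resulting concrete model satisfies a given formula $\phi$ at position $0$. The *realizability problem* asks whether she has a winning strategy. A game is *determined* if one of the players has a winning strategy. A player can express a proposition by an equality between two of its own future-blind variables.

**Definition 1 (unmixed games).** A constraint is *mixed* if it contains look-ahead variables of both players. A formula, or its game, is *unmixed* if it has no mixed constraint.

Future-blind variables of different players may still be compared. Constraints on the two players' variables may be combined freely by Boolean and temporal operators.

**Example 2.** Let `environment` own $x$ and `system` own $y$, and let $\mathit{down}(z)$ be $z>0\wedge Xz<z$. `System` wins $\mathit{down}(y)\,U\,\neg\mathit{down}(x)$ by starting at the first value of $x$ and decreasing by one in each round. She loses $\mathit{down}(y)\,U\,X\neg\mathit{down}(x)$, because `environment` can now choose his starting point after seeing hers. Judged by order relations alone, both players can count down forever in both games. The winner depends on who commits first.

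We use the following standard facts. All the constructions take time polynomial in the stated size bounds and the size of the alphabet.

- **(F1)** A nondeterministic Büchi automaton with $n$ states has an equivalent deterministic parity automaton with $2^{O(n\log n)}$ states and $O(n)$ priorities [12]. Hence an LTL formula has one with doubly exponentially many states and exponentially many priorities [16].
- **(F2)** Suppose a deterministic automaton has $n$ states and its acceptance condition is a Boolean combination of parity conditions, with $c$ priorities in total. A latest appearance record [6] on these priorities gives an equivalent deterministic parity automaton with $n\,2^{O(c\log c)}$ states and $O(c)$ priorities.
- **(F3)** In a parity game with $n$ vertices and $d$ priorities, one player has a positional winning strategy. It can be computed in time polynomial in $n^d$ and the number of edges [18].

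## 3 Undecidability with a Common Initial Valuation

The undecidability proofs in [1, 5] let one player check the other's counter updates throughout the play. We show that much less interaction suffices. We compare two weakly computed polynomials, an idea that goes back to Rabin's and Hack's work on vector addition systems [7].

Let $g(a_1,\dots,a_n)$ be a polynomial with coefficients in $\mathbb N$. Write it as a sum of $h$ monomials with coefficient $1$, allowing repetitions, and let $\delta\ge1$ bound their degrees. A *clock* for $g$ consists of look-ahead variables of one player: the *parameters* $o,b_1,\dots,b_n$, and further variables $e_1,\dots,e_h,w_1,\dots,w_\delta$. The parameters represent the vector $\bar a$ with $a_i=\max(0,b_i-o)$.

The *reading* of the clock is $(j,w_1,\dots,w_\delta)$, where $j$ is the least index with $e_j=o$, or $h+1$ if there is none. It is *valid* if $j\le h$ and, writing the $j$-th monomial as $a_{i_1}\cdots a_{i_u}$,
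$$o\le w_l<b_{i_l}\quad\text{for } l\le u,\qquad w_l=o\quad\text{for } l>u.$$
Let $\mathit{run}_g$ say that the current reading is valid, the parameters are unchanged at the next position, and the next reading is lexicographically larger. This is an unmixed formula over $(D,<,=)$.

**Lemma 3 (clocks).** Suppose the parameters at position $0$ represent $\bar a$. If $\mathit{run}_g$ holds at positions $0,\dots,N-1$, then $N\le g(\bar a)$. The owner of the clock can achieve $N=g(\bar a)$, whatever the opponent does.

*Proof.* For fixed parameters there are exactly $g(\bar a)$ valid readings. This gives the bound. To attain it, the owner lists them in increasing order and then increases $w_\delta$ once more. ∎

**Theorem 4.** Realizability over $(\mathbb Z,<,=)$ and over $(\mathbb N,<,=)$ is undecidable for each of the following classes. In both, $\psi$ is unmixed, the variables named $x$ belong to `environment`, and those named $y$ belong to `system`.

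1. Formulas $x_0=y_0\wedge\dots\wedge x_n=y_n\wedge\psi$.
2. Formulas $G(\beta\to x=y)\wedge\psi$, where $\beta$ is a proposition and $x,y$ are the only look-ahead variables.

*Proof.* It is undecidable whether a polynomial $H$ with integer coefficients has a zero in $\mathbb N^n$ [10]. Write $H^2-1=g_S-g_E$, where $g_S$ and $g_E$ have coefficients in $\mathbb N$. Then $H$ has no zero iff $g_E(\bar a)\le g_S(\bar a)$ for all $\bar a\in\mathbb N^n$.

(1) Give `environment` a clock for $g_E$ and `system` a clock for $g_S$. The equalities say that corresponding parameters agree at position $0$, and
$$\psi=\mathit{run}_{g_S}\;U\;\neg\mathit{run}_{g_E}.$$
If $g_E\le g_S$ everywhere, `system` copies the parameters and runs her clock for $g_S(\bar a)$ positions. By Lemma 3, $\mathit{run}_{g_E}$ fails at some position $N\le g_E(\bar a)$, so she wins. If $g_E(\bar a)>g_S(\bar a)$ for some $\bar a$, `environment` chooses $o=0$ and $b_i=a_i$, and runs his clock for $g_E(\bar a)$ positions. Then `system` violates an equality or, by Lemma 3, violates $\psi$.

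(2) Pad both clocks to the same number $v$ of variables. Number them from $0$, with the parameters first. Spread each round over $v$ rounds: if $z$ is the $l$-th variable of its owner, replace $X^jz$ by $X^{jv+l}x$ or $X^{jv+l}y$, according to the owner. Give `system` propositions $\alpha$ and $\beta$. Let $\psi$ say that $\alpha$ holds exactly at the multiples of $v$, that $\beta$ holds exactly at positions $0,\dots,n$, and that
$$(\alpha\to\mathit{run}_{g_S})\;U\;(\alpha\wedge\neg\mathit{run}_{g_E}).$$
Both strategies from (1) remain available. His ignores her moves. Hers needs only the parameters, and she sees each of them just before she has to copy it. ∎

## 4 Frame Games and Symbolic Plays

We first set the logic aside and study games in which an automaton observes how each player's values are ordered.

Let $R$ be a set of $r\ge2$ *registers* and let $R'=\{p'\mid p\in R\}$ be a disjoint copy. A *valuation* is a map $R\to\mathbb Z$. A *frame* $f$ is a total preorder $\le_f$ on $R\cup R'$, with strict part $<_f$. A pair $(\nu,\nu')$ of valuations *induces* the frame obtained by giving $p$ the value $\nu(p)$ and $p'$ the value $\nu'(p)$. A pair $(f,g)$ of frames is *compatible* if $p'\le_fq'\iff p\le_gq$ for all $p,q\in R$.

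**Definition 5 (frame games).** A *frame game* consists of $R$, a finite set $\Sigma$ of labels, and a deterministic parity automaton $\mathcal A$ whose letters are pairs of a label and a frame. Moves are numbered $t=0,1,2,\dots$. `Environment` makes the even moves and `system` the odd ones. At move $t$ the player, who sees the whole history, chooses a label $a_t$ and a valuation $\nu_t$. Let $\nu_{-2}$ and $\nu_{-1}$ be constantly $0$, and let $f_t$ be the frame induced by $(\nu_{t-2},\nu_t)$. `System` wins if $\mathcal A$ accepts $(a_0,f_0)(a_1,f_1)\cdots$.

Thus each frame relates two successive valuations of the same player. We call the plays of a frame game *concrete*.

A *symbolic play* is any sequence $(a_0,f_0)(a_1,f_1)\cdots$ in which every pair $(f_{t-2},f_t)$ is compatible. Here $f_{-2}$ and $f_{-1}$ are the frame in which all elements are equivalent. Every concrete play induces a symbolic play, but the converse fails. To detect the obstruction, we link each interval between two current values to the smallest interval of the same player's previous valuation that contains it.

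**Definition 6 (interval forest).** A *node* of a finite or infinite symbolic play is a triple $(t,p,q)$ with $p'<_{f_t}q'$. Its *name* is $(p,q)$, and it belongs to the player who makes move $t$.

The node is a *root* if no $u\in R$ satisfies $u\le_{f_t}p'$, or no $v\in R$ satisfies $q'\le_{f_t}v$. Otherwise take a $\le_{f_t}$-greatest such $u$ and a $\le_{f_t}$-least such $v$, breaking ties by a fixed order on $R$. The *parent* of the node is $(t-2,u,v)$. The edge from the parent is *strict* if $u<_{f_t}p'$ or $q'<_{f_t}v$.

The *date* of a node is the move number of the root of its tree. A *branch* is an infinite path from a root, and has the date and owner of that root. It is *bad* if it has infinitely many strict edges.

The parent is indeed a node: $u<_{f_t}v$, so compatibility gives $u'<_{f_{t-2}}v'$, which also forces $t\ge2$. Nodes of `environment` have even dates and nodes of `system` have odd dates.

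The forest is *local* in the following sense. The frame $f_t$ and the name $(p,q)$ determine whether $(t,p,q)$ is a node, whether it is a root, the name of its parent, and whether the edge is strict.

In a concrete play, the *width* of the node $(t,p,q)$ is the positive integer $\nu_t(q)-\nu_t(p)$. The next proposition is immediate from the definition.

**Proposition 7 (widths decrease).** In a concrete play, the width decreases along a strict edge and is unchanged along any other edge. In particular, a concrete play has no bad branch.

A player can ensure that its widths decrease slowly, without knowing the future. The rule below is a variant of the midpoint rule of [5]. Put
$$K=2(r+1).$$
Let $\nu$ be a valuation whose distinct values $z_1<\dots<z_l$ are at least $r+1$ apart. Let $f$ be a frame that orders $R$ as $\nu$ does, and let $L\ge1$ be an integer. Give values to the equivalence classes of $f$ as follows.

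- A class containing some $u\in R$ gets $\nu(u)$.
- The $j$-th class strictly between those of $z_i$ and $z_{i+1}$, counted from below, gets $z_i+j\lfloor(z_{i+1}-z_i)/(r+1)\rfloor$.
- The $j$-th class above that of $z_l$ gets $z_l+jL$. The $j$-th class below that of $z_1$, counted downwards, gets $z_1-jL$.

Let $\mathrm{place}(\nu,f,L)$ be the valuation that maps $p$ to the value of the class of $p'$.

**Lemma 8 (even spacing).** Under these assumptions, $(\nu,\mathrm{place}(\nu,f,L))$ induces $f$. If $\nu_{t-2}=\nu$ and $\nu_t=\mathrm{place}(\nu,f,L)$ in a concrete play, then every root at move $t$ has width at least $L$. Every other node at move $t$ has at least $1/K$ times the width of its parent.

*Proof.* At most $r$ classes contain no element of $R$. So a segment $[z_i,z_{i+1}]$ of length $\lambda\ge r+1$ receives at most $r$ new values. They cut it into pieces, each of length at least $\lfloor\lambda/(r+1)\rfloor\ge\lambda/K$. Hence the values increase strictly with the classes, and $f$ is induced.

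A root has an endpoint outside $[z_1,z_l]$. This endpoint is at distance at least $L$ from the value of every other class.

Consider any other node, with endpoints $y<y'$, whose parent has endpoints $z_i<z_j$. By the choice of the parent, $z_i\le y<z_{i+1}$ and $z_{j-1}<y'\le z_j$. Thus $[y,y']$ contains a whole piece of each segment $[z_h,z_{h+1}]$ with $i\le h<j$. Summing over $h$ gives $y'-y\ge(z_j-z_i)/K$. ∎

## 5 Decidability of Frame Games

Fix a frame game whose automaton $\mathcal A$ has state set $Q$ and $d$ priorities.

**Definition 9 (symbolic game).** In the *symbolic game*, the players alternately choose labels and frames so as to form a symbolic play. If the play has a bad branch, the owner of the bad branches of least date loses. Otherwise, `system` wins iff $\mathcal A$ accepts the play.

The loser is well defined, since the parity of a date determines the owner.

**Lemma 10 (regularity).** The winning condition of the symbolic game is recognized by a deterministic parity automaton with $|Q|\,2^{\mathrm{poly}(r,d)}$ states and $\mathrm{poly}(r,d)$ priorities.

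*Proof.* We replace dates by their relative order, as is done with the ages of nodes in determinization [12]. After move $t$, call the nodes of moves $t-1$ and $t$ *live*. There are fewer than $2r^2$ of them. The *rank* of a live node is the number of distinct smaller dates carried by live nodes.

A node of move $t$ is either a root, whose date exceeds all earlier dates, or it inherits the date of a node that was live after move $t-1$. So the new ranks are determined by the old ranks and $f_t$. A deterministic transducer with $2^{\mathrm{poly}(r)}$ states can therefore annotate each move with its player and the ranks.

A branch of date $s$ has one live node after every move $t\ge s$. From move $s$ on, the set of dates below $s$ carried by live nodes can only shrink. Hence the rank along the branch is eventually constant. Call this constant its *limit rank*. Two branches have equal limit ranks if their dates are equal, and otherwise the older one has the smaller limit rank. So we may replace "least date" by "least limit rank" in Definition 9.

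For a player $P$ and $j<2r^2$, consider the property that $P$ has a bad branch of limit rank $j$. A nondeterministic Büchi automaton with $O(r^2)$ states checks this on annotated plays. It waits, guesses a node of $P$, follows a path of descendants of rank $j$, and accepts if it crosses infinitely many strict edges.

Determinize these $4r^2$ automata by (F1), and take their product with the transducer and $\mathcal A$. The winning condition is a Boolean combination of the component parity conditions, which have $d+O(r^4)$ priorities in total. Now apply (F2). ∎

The symbolic game is thus a finite parity game. A vertex records the state of the automaton of Lemma 10, the last two frames, and whose turn it is. Edges are labelled by the legal choices $(a,f)$. Let $m$ be the number of vertices, so that $m\le|Q|\,2^{\mathrm{poly}(r,d)}$. By (F3), some player $P$ has a positional winning strategy $\tau$.

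For a move $s$ of $P$ in a concrete play, define
$$M_s=\max\nu_{s-1}-\min\nu_{s-1},\qquad B_s=m\,r^2\,(M_s+1)^{r^2}.$$
Player $P$ knows both numbers before making move $s$. The next lemma is the main step. Its bound holds however large the opponent's later values are.

**Lemma 11 (pumping).** Consider a finite concrete play whose symbolic play follows $\tau$. Every path from a root of $P$ of date $s$ has fewer than $B_s$ strict edges.

*Proof idea.* Otherwise we repeat a segment of the play and give $P$ a bad branch of date $s$. Repetition may give the opponent bad branches too, but only those older than $s$ matter. The opponent's nodes older than $s$ have widths at most $M_s$. We choose a segment at whose two ends all these widths agree. Repeating it then creates no bad branch among them.

*Proof.* For each move $t\ge s$ of $P$, define $W_t\colon R^2\to\mathbb N$ by
$$W_t(\kappa)=\begin{cases}\text{the width of }(t-1,\kappa)&\text{if this is a node of date less than }s,\\ 0&\text{otherwise.}\end{cases}$$
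A node as in the first case is at move $s-1$ or has an ancestor there. So $W_t(\kappa)\le M_s$ by Proposition 7.

Suppose a path from a root of date $s$ has $B_s$ strict edges. Mark the root and the child end of each strict edge. To a marked node $(t,\kappa)$, associate the triple consisting of the vertex reached after move $t$, the name $\kappa$, and $W_t$. There are $B_s+1$ marked nodes and at most $B_s$ triples. Hence two marked nodes $(t,\kappa)$ and $(t',\kappa)$ with $t<t'$ have the same triple. Put $\lambda=t'-t$, which is even.

Let $\pi$ consist of the symbolic moves $0,\dots,t$, followed by the symbolic moves $t+1,\dots,t'$ repeated forever. The repeated segment is a cycle of the parity game, so $\pi$ is a symbolic play that follows $\tau$.

By locality, $(t+(i+1)\lambda,\kappa)$ is a descendant of $(t+i\lambda,\kappa)$ in $\pi$ for every $i\ge0$, with a strict edge between them. So $P$ has a bad branch of date $s$ in $\pi$.

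Now take any branch of the opponent in $\pi$ of date less than $s$. For $i\ge0$, let $\kappa_i$ be the name of its node at move $t-1+i\lambda$. Let $n_i$ be the number of strict edges between this node and the one at move $t-1+(i+1)\lambda$. We show by induction that, in the *original concrete play*, $(t-1,\kappa_i)$ is a node of date less than $s$ and
$$W_t(\kappa_{i+1})\le W_t(\kappa_i)-n_i.\tag{1}$$

The first assertion holds for $i=0$, since the two plays agree up to move $t$. Assume it for $i$. The $i$-th portion of the branch is determined by $\kappa_{i+1}$ and by copies of the frames $f_{t'-1},f_{t'-3},\dots,f_{t+1}$. By locality, in the original play $(t'-1,\kappa_{i+1})$ is a descendant of $(t-1,\kappa_i)$, with $n_i$ strict edges between them. Its date is therefore less than $s$, and Proposition 7 gives
$$0<W_{t'}(\kappa_{i+1})\le W_t(\kappa_i)-n_i.$$
Since $W_{t'}=W_t$, this proves (1). It also shows that $W_t(\kappa_{i+1})>0$, which is the first assertion for $i+1$.

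By (1), $\sum_i n_i\le M_s$, so the branch is not bad. Thus the bad branches of least date in $\pi$ belong to $P$, and $P$ loses $\pi$. This contradicts the choice of $\tau$. ∎

**Theorem 12.** Every frame game is won by the winner $P$ of its symbolic game. The following strategy is winning: at move $t$, take the label $a_t$ and frame $f_t$ prescribed by $\tau$, and play
$$\nu_t=\mathrm{place}\bigl(\nu_{t-2},\,f_t,\,K^{B_t}\bigr).$$
The player $P$ and the strategy $\tau$ can be computed in time $(2|Q||\Sigma|)^{\mathrm{poly}(r,d)}$.

*Proof.* We show by induction on the moves that the strategy is defined, that the symbolic play follows $\tau$, and that the following invariant holds.

> A node of $P$ of date $s$, with $j$ strict edges on the path from its root, has width at least $K^{B_s-j}$.

Suppose this is so before a move $t$ of $P$. Lemma 11 applies to the play so far and gives $j<B_s$ for all nodes of $P$. Their widths are therefore at least $K$, so distinct values of $\nu_{t-2}$ are at least $r+1$ apart. This also holds at the first move of $P$, when $\nu_{t-2}$ is constant. By compatibility, $f_t$ orders $R$ as $\nu_{t-2}$ does.

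Lemma 8 now shows that the move is defined and induces $f_t$. New roots have width at least $K^{B_t}$. A strict edge divides the width by at most $K$, and other edges preserve it by Proposition 7. So the invariant is maintained. Any move of the opponent induces a legal symbolic move and adds no node of $P$.

We obtain an infinite concrete play whose symbolic play is won by $P$. It has no bad branch, by Proposition 7. Its winner is therefore decided by $\mathcal A$, so $P$ wins the frame game. The time bound follows from Lemma 10 and (F3). ∎

## 6 Decidability of Unmixed CLTL Games over $\mathbb Z$ and $\mathbb N$

Let $\phi$ be an unmixed formula of $X$-length $k$. We may assume that every variable occurs in it. For now the domain is $\mathbb Z$.

Let $C$ be the largest absolute value of a constant in $\phi$, or $0$ if there is none. Let $\mu$ be $2C+1$ times the product of the moduli in $\phi$. Every integer has a unique expression
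$$z=\mu\cdot\mathrm{quo}(z)+\mathrm{rem}(z),\qquad \mathrm{rem}(z)\in[-C,\mu-C-1].$$
Integers are ordered as the pairs $(\mathrm{quo},\mathrm{rem})$ are ordered lexicographically. All constants have quotient $0$, and the congruences depend only on remainders. We will keep quotients in registers and remainders in labels.

For future-blind variables we use the abstraction of [14]. Let $n=|V^b|$, and let $\Gamma$ be the set of constraints of $\phi$ on future-blind variables. Let $e$ assign values to the future-blind variables of `environment`. Each reply of `system` makes some subset of $\Gamma$ true. Write $\mathrm{Out}(e)$ for the family of subsets obtained in this way, and $Z_e$ for the union of $[-C,C]$ and the values of $e$. The next lemma plays the role of the gap functions of [1].

**Lemma 13 (future-blind variables).** Each member of $\mathrm{Out}(e)$ is obtained by a reply whose values are within distance $n\mu$ of $Z_e$. Moreover, $\mathrm{Out}(e)=\mathrm{Out}(e^*)$ for some $e^*$ whose values have absolute value at most $C+n(n+1)\mu$.

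*Proof.* Call the maximal intervals of $\mathbb Z\setminus Z_e$ *holes*. The truth of the constraints in $\Gamma$ depends only on the residues of the values modulo $\mu$, and on their order relative to each other and to the elements of $[-C,C]$. Any $n\mu$ consecutive integers can hold up to $n$ values with prescribed order and residues: use one block of $\mu$ integers for each distinct value. So the values that a reply puts in a hole with more than $n\mu$ elements can be moved next to an end of that hole. This proves the first statement.

Suppose a finite hole has at least $(n+1)\mu$ elements. Take the values of $e$ that lie beyond it, as seen from $0$, and move them by $\mu$ towards $0$. Order and residues are preserved. This hole keeps at least $n\mu$ elements, and every other hole is translated by $0$ or $\pm\mu$. Hence $\mathrm{Out}(e)$ is unchanged. Repeating this step as long as possible gives $e^*$. ∎

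So the set $\mathcal O$ of all families $\mathrm{Out}(e)$ has at most exponential size. It can be computed in exponential time, with a representative $e$ for each member.

**Theorem 14.** Let the domain be $\mathbb Z$ or $\mathbb N$, and allow constants and congruences in binary.

1. Unmixed CLTL games are determined, and their realizability problem is 2EXPTIME-complete.
2. The winner of an unmixed game has a computable winning strategy. It consists of a finite transducer that can be built in doubly exponential time, the rule $\mathrm{place}$, and a bounded search for future-blind values.
3. There is a polynomial $g_\phi$ such that each value chosen by this strategy has absolute value at most $M'+2^{g_\phi(M)}$. Here $M'$ and $M$ are the largest absolute values played earlier by the winner and by the opponent, respectively, or $0$ if there are none.

*Proof.* We begin with $\mathbb Z$ and build a frame game.

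*Registers and labels.* For each of its look-ahead variables $x$, a player uses registers $x_0,\dots,x_k$. Register $x_i$ is meant to hold the quotient of the value that $x$ had $i$ rounds ago. The player's remaining registers are *zero registers*. Choose $r$, polynomial in $|\phi|$, so that each player has at least one.

A label of a player gives a remainder for each of its look-ahead variables. A label of `environment` also gives some $O\in\mathcal O$, and a label of `system` also gives some $\gamma\subseteq\Gamma$. A move is *proper* if:

- its label is a label of the player who moves;
- it leaves the zero registers unchanged;
- the new content of $x_{i+1}$ is the old content of $x_i$, for each of the player's variables $x$ and each $i<k$;
- for a move of `system`, $\gamma$ belongs to the family $O$ just announced.

Properness can be read from the labels and frames.

*The automaton.* The first player to make an improper move loses. Suppose all moves are proper. Define the value of a look-ahead variable $x$ in a round as $\mu$ times the content of $x_0$, plus the announced remainder. After round $i+k$, register $x_{k-j}$ holds the quotient of the value of $x$ in round $i+j$.

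Since $\phi$ is unmixed, each constraint on look-ahead terms concerns only one player. Its truth at position $i$ is therefore determined by that player's frame in round $i+k$ and the labels of rounds $i,\dots,i+k$. Comparisons with constants use a zero register. A constraint of $\Gamma$ is taken to be true at position $i$ iff it belongs to the set $\gamma$ of round $i$.

The automaton $\mathcal A$ stores the last $k+1$ rounds and computes these truth values. It feeds them to a deterministic parity automaton for $\phi$, regarded as an LTL formula whose propositions are its constraints. By (F1), $|Q|$ is doubly exponential and $d$ is exponential in $|\phi|$. The set $\Sigma$ has exponential size. Theorem 12 thus solves the frame game in doubly exponential time.

*Correctness.* Let $P$ be the winner of the frame game. In the CLTL game, $P$ maintains a play of the frame game that follows the strategy of Theorem 12.

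Each move of the opponent is translated into a proper move by taking quotients and remainders. If the opponent is `environment` and plays the future-blind values $e$, the label contains $\mathrm{Out}(e)$. If the opponent is `system`, it contains the subset of $\Gamma$ that her reply makes true.

The moves of $P$ are proper too, since the first improper move loses. Player $P$ decodes its look-ahead values as above. If $P$ is `environment`, he plays the representative of $O$ on his future-blind variables. If $P$ is `system`, she finds a reply that produces $\gamma$, searching the range given by Lemma 13.

In the resulting concrete model, every constraint has at every position the truth value computed by $\mathcal A$. So $P$ wins the CLTL game. This proves determinacy, the upper bound and item 2.

At move $t$, the rule $\mathrm{place}$ increases the largest absolute value in the registers of $P$ by at most $rK^{B_t}$. For fixed $\phi$, the number $B_t$ is polynomial in $M_t$, and $M_t\le 2(M+1)$. With the bounds of Lemma 13, this gives item 3.

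*The natural numbers.* Let $\mathit{ok}_E$ and $\mathit{ok}_S$ say that no variable of `environment`, respectively `system`, is negative. Consider the unmixed formula
$$(\mathit{ok}_S\;U\;\neg\mathit{ok}_E)\ \vee\ (G\,\mathit{ok}_S\wedge\phi)$$
over $\mathbb Z$. In its game the first player to choose a negative value loses, and if neither does, $\phi$ decides. A winning strategy for either player is therefore also a winning strategy in the game for $\phi$ over $\mathbb N$.

*Lower bound.* Encoding propositions by future-blind variables turns LTL games into unmixed games. LTL realizability is 2EXPTIME-hard [13, 15]. ∎

The growth allowed by item 3 cannot be avoided, and the degree of $g_\phi$ cannot be bounded independently of $\phi$.

**Proposition 15 (large values are necessary).** For every $\delta\ge1$, there is an unmixed game over $(D,<,=)$, won by `system`, with the following property. For every $M\ge1$, `environment` has a first move with values in $[0,M]$ to which every winning strategy replies with two values at least $2^{M^\delta}$ apart.

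*Proof.* Give `environment` a clock for $g=a_1^\delta$ and a proposition $\mathit{left}$. Give `system` look-ahead variables $\mathit{lo},\mathit{mid},\mathit{hi}$. Let $\mathit{cut}$ say that $\mathit{lo}<\mathit{mid}<\mathit{hi}$, and that the next value of $(\mathit{lo},\mathit{hi})$ is $(\mathit{lo},\mathit{mid})$ if $\mathit{left}$ holds at the next position and $(\mathit{mid},\mathit{hi})$ otherwise. The winning condition is $\mathit{cut}\;U\;\neg\mathit{run}_g$.

By Lemma 3, `system` wins by starting with an interval of length $2^{g(a_1)}$ and bisecting it. Conversely, let `environment` start with $o=0$, $b_1=M$ and all other values $0$. Let him run his clock for $M^\delta$ positions, always selecting the shorter part. The interval at position $M^\delta$ must have length at least $1$. So the initial interval has length at least $2^{M^\delta}$. ∎

These first moves have the same order type for all $M$. Hence no strategy that observes only the order of the opponent's values can win this game. In particular, the finitely branching strategy trees of [1] do not suffice for unmixed games.

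Theorem 12 has two further consequences. Consider a deterministic parity register automaton with two disjoint banks of registers, one for each player, all initially $0$. The players alternately supply a label and a number. The transition is determined by the state, the label, and the comparisons of the number with the bank of the player who moves. It may store the number in some registers of that bank. `System` wins if the run is accepting. We say that such an automaton has *private registers*. The one-sided automata of [5] are the case where the bank of `system` is empty.

**Corollary 16.** Games on deterministic parity register automata with private registers over $(\mathbb Z,\le)$ or $(\mathbb N,\le)$ are determined, and can be solved in EXPTIME.

*Proof.* Use a frame game in which each player has its bank, a register for the supplied number, and zero registers. The frame shows the outcome of the comparisons. It also shows whether the bank was updated correctly, whether the zero registers were preserved and, over $\mathbb N$, whether the number is nonnegative. The automaton $\mathcal A$ follows the given automaton and makes the first player who breaks one of these rules lose. The numbers $|Q|,|\Sigma|,r,d$ are polynomial, so Theorem 12 gives the bound. ∎

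A *gap-order constraint system* has integer variables and finitely many transitions. Each transition carries an action and a conjunction of clauses $u-v\ge c$ with $c\in\mathbb N$. Each of $u,v$ is a current value, a next value or an integer constant. In the simulation game between two such systems, `environment` takes a step in the first, and `system` answers by a step with the same action in the second. A player who cannot move loses, and `system` wins infinite plays. Mayr and Totzke [11] list simulation checking for these systems among their questions for future work.

**Corollary 17.** Given two gap-order constraint systems and an initial valuation of each, with numbers in binary, one can decide in EXPTIME whether the second simulates the first.

*Proof.* Let $C$ bound the absolute values of all numbers in the input, and take quotients and remainders for $\mu=2C+1$. All initial quotients are $0$. In the frame game, each player has zero registers and registers for the quotients of its variables. A label names a transition and the new remainders. The automaton stores the current remainders and the last action.

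The automaton *approves* a clause $u-v\ge c$ if $\mathrm{quo}(u)>\mathrm{quo}(v)$, or if the quotients are equal and $\mathrm{rem}(u)-\mathrm{rem}(v)\ge c$. Every true clause is approved. If both quotients are even, every approved clause is true.

A player must preserve its zero registers and name one of its transitions with all clauses approved. `System` must also match the action. The first player to fail loses, and otherwise `system` wins.

Doubling all of one's register values does not change any frame. So the winner of this frame game can win using only even quotients. Its approved moves are then legal steps, while every legal step of the opponent is approved. It therefore wins the simulation game. Here $|Q|$ and $|\Sigma|$ are exponential, $r$ is polynomial and $d=2$, so Theorem 12 gives the bound. ∎

## 7 Decidability of Unmixed Prompt-CLTL Games

Prompt-CLTL adds the operator $\mathbf{F_P}$. Given a bound $N$, the formula $\mathbf{F_P}\psi$ holds at position $i$ if $\psi$ holds at some position in $[i,i+N]$. As in prompt-LTL [9], we require this operator to occur positively, that is, under an even number of negations. `System` wins if she has a strategy and a single bound $N$ such that all plays following the strategy satisfy the formula with bound $N$.

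We use the alternating colour technique of [9], which [1] applies to single-sided games. In those papers, the lengths of the colour blocks are bounded by the memory of a finite-state strategy or by the regularity of a strategy tree. We instead make `system` commit to a bound inside the game.

**Theorem 18.** Over $\mathbb Z$ and over $\mathbb N$, realizability is 2EXPTIME-complete for unmixed prompt-CLTL formulas in which $\mathbf{F_P}$ occurs positively.

*Proof.* Hardness follows from Theorem 14. For the upper bound, let $\phi$ be such a formula. Give `system` new look-ahead variables $u,z,h$, and let $\mathit{col}$ be the constraint $u=0$. A *block* is a maximal interval of positions on which $\mathit{col}$ has constant truth value. Obtain $\mathit{rel}(\phi)$ by recursively replacing each $\mathbf{F_P}\psi$ by
$$\mathit{col}\;U\;\bigl(\neg\mathit{col}\;U\;(\mathit{col}\;U\;\psi)\bigr).\tag{2}$$

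Let $N\ge1$. If all blocks have length at least $N$, any $N$ consecutive positions meet at most two blocks. Then $\mathbf{F_P}\psi$ with bound $N$ implies (2). If all blocks have length at most $N$, then (2) implies $\mathbf{F_P}\psi$ with bound $3N$. Since all occurrences are positive, the same two implications hold between $\phi$ and $\mathit{rel}(\phi)$.

Consider the unmixed CLTL formula
$$\phi'=G\Bigl(0\le z\le h\ \wedge\ h=Xh\ \wedge\ \bigl((\mathit{col}\leftrightarrow X\mathit{col})\to z<Xz\bigr)\Bigr)\ \wedge\ X\,\mathit{rel}(\phi).$$
Its size is linear in that of $\phi$. We show that `system` wins $\phi$ iff she wins $\phi'$.

Suppose she wins $\phi$ with bound $N$. We may take $N\ge1$. She ignores round $0$ on the old variables and follows her strategy from round $1$ on. In every round $i$ she plays $h=N-1$, $z=i\bmod N$ and $u=\lfloor i/N\rfloor\bmod2$. The first conjunct of $\phi'$ holds, and all blocks have length $N$. So she wins $\phi'$.

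Suppose she wins $\phi'$. Fix the first move of `environment` to be all zeros, and let $N-1$ be the value of $h$ in her reply. In every continuation, $z$ stays in $[0,N-1]$ and increases within each block. So all blocks have length at most $N$. Her strategy from round $1$ on, restricted to the old variables, wins $\phi$ with bound $3N$.

The upper bound now follows from Theorem 14. ∎

## 8 Discussion and Future Work

The concluding section of [1] asks for further decidable restrictions of CLTL games over the integers, for a treatment of the natural numbers, and for a machine representation of winning strategies. Theorem 14 provides all three for a class that contains the single-sided games, with no increase in complexity.

Our results also settle one natural family of restrictions. Suppose the look-ahead variables are divided into groups, and comparisons are allowed only within a group. If each group belongs to one player, realizability is 2EXPTIME-complete. By Theorem 4, a single group with one variable of each player already gives undecidability.

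Finer restrictions on mixed constraints may still be decidable. The first part of Theorem 4 uses many equalities at the initial position, and we do not know the least number that gives undecidability. Proposition 15 raises another question: can one decide whether `system` wins a given unmixed game with values bounded polynomially in those of `environment`?
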